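# Any Diverging Penalty Coefficient Tunes Folded Concave Cox Regression Consistently

Claude

*Autonomous unpublished manuscript*

SUMMARY: Penalized Cox regression is commonly tuned by a generalized information criterion that charges $a_n$ for each selected covariate. With $d_n$ candidate covariates, Ni & Cai (2018) proved selection consistency when $a_n/\log d_n\to\infty$ and $d_n^4=o(n)$. We show that the factor $\log d_n$ is not needed. For SCAD, MCP and other folded concave penalties whose concavity is below the smallest eigenvalue of the information matrix, the criterion is consistent if and only if $a_n\to\infty$. Covariates may be correlated and time-dependent, and the nonzero coefficients may be of order $\{\max(a_n,\log d_n)/n\}^{1/2}$. Their number $k_n$ may diverge subject to $k_n^2\log^5d_n=o(n)$. The search covers all stationary points up to a size cap, and no cap is needed when $d_n^2\log d_n=o(n)$. In particular, the ordinary BIC is consistent in ultra-high dimension. For constant $a_n$ and standardized covariates, the limiting probability of correct selection in ultra-high dimension is the survival probability of a Poisson branching process. With SCAD, the AIC is exactly critical.

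KEY WORDS: Cox proportional hazards model; folded concave penalty; generalized information criterion; tuning parameter selection; ultra-high dimension; variable selection.

## 1. Introduction

Survival studies in genomics and epidemiology often record many more covariates than can plausibly affect the outcome. Penalized partial likelihood selects among them by setting some estimated coefficients to zero. Folded concave penalties, such as the smoothly clipped absolute deviation (SCAD; Fan & Li, 2001) and the minimax concave penalty (MCP; Zhang, 2010), shrink small coefficients and leave large ones alone. At a suitable tuning parameter they reproduce the estimator that knows the true model. For the Cox model this oracle property has been studied by Fan & Li (2002), Bradic et al. (2011) and Fan et al. (2021). The suitable tuning parameter is unknown, and it is usually chosen by an information criterion that charges $a_n$ per covariate.

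The theory of such criteria depends on how the number $d_n$ of candidates grows. In fixed dimension a diverging $a_n$ prevents overfitting (Wang et al., 2007; Zhang et al., 2010); see Li et al. (2018) for the Cox model. In high dimension the established criteria raise the charge to the order of $\log d_n$ or beyond (Chen & Chen, 2008; Fan & Tang, 2013; Wang et al., 2013). For the Cox model, Luo et al. (2015) proved consistency of the extended BIC with polynomially many candidates and a bounded true model. More recently, van Cutsem & Sardy (2025) calibrated the tuning parameter under the null model, without a selection theorem under alternatives.

The closest work is Ni & Cai (2018), who let the true model size $k_n$ diverge. Let $\delta_n$ be the smallest Kullback–Leibler distance from the truth to an underfitted model. Their Theorem 3 gives consistency when
$$
d_n^4=o(n),\qquad \delta_n\gg (d_n\log d_n/n)^{1/2},\qquad \log d_n\ll a_n\ll n\delta_n/k_n .
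$$
In this paper we weaken all of these rate requirements. The main improvement is that, for folded concave penalties of moderate concavity, the lower bound on $a_n$ becomes $a_n\to\infty$, which is also necessary. We prove, rather than assume, that the oracle estimator is on the solution path.

The usual proofs replace each penalized estimator by the unpenalized fit on its support. A refitted noise covariate can gain order $\log d_n$ in log-likelihood, so those proofs cannot go below that order. At the penalized estimator, however, a noise covariate is credited only for the amount by which its score exceeds the threshold. We show that the resulting gain per covariate is bounded in probability, uniformly over the path.

The idea that shrinkage offsets the cost of searching is known for the linear Lasso. It underlies the degrees of freedom formula of Zou et al. (2007) and the exponential limits of the covariance test of Lockhart et al. (2014). Our treatment of stationary points borrows from Zhang (2010) and Loh & Wainwright (2015). Our treatment of correlated extremes follows the approach of Cai et al. (2014).

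## 2. Generalized Information Criterion under the Cox Model

Consider $n$ independent and identically distributed subjects followed on $[0,\tau]$. Subject $i$ has a failure counting process $N_i$ with at most one jump, a nonincreasing at-risk process $Y_i$, and predictable covariates $Z_i(t)\in\mathbb R^{d_n}$. The intensity of $N_i$ is $w_i(t)h_0(t)$, where $w_i=Y_i\exp(\beta_0^TZ_i)$. The true model $\alpha_0$ is the support of $\beta_0$ and has size $k_n\ge1$. The log-partial likelihood is
$$
\ell_n(\beta)=\sum_{i=1}^n\int_0^\tau\Big[\beta^TZ_i(t)-\log\sum_{l=1}^nY_l(t)\exp\{\beta^TZ_l(t)\}\Big]dN_i(t),
$$
and the penalized objective is
$$
\ell_n(\beta)-n\sum_jP_\lambda(|\beta_j|).\tag{1}
$$
The oracle estimator $\hat\beta_{\alpha_0}$ maximizes $\ell_n$ over vectors supported on $\alpha_0$.

Put $\partial_\lambda(t)=\{\operatorname{sgn}(t)P'_\lambda(|t|)\}$ for $t\ne0$, and $\partial_\lambda(0)=[-\lambda,\lambda]$. A vector $\beta$ is *stationary at* $\lambda$ if $n^{-1}\partial\ell_n(\beta)/\partial\beta_j\in\partial_\lambda(\beta_j)$ for every $j$. Given a cap $s_n\le d_n$, let $\mathcal P$ be the set of all $\beta$ with $\|\beta\|_0\le s_n$ that are stationary at some $\lambda\ge0$. Here $\|\beta\|_0$ counts nonzero components.

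A *path* is any subset of $\mathcal P$, possibly data-dependent. It is *complete* if it contains every vector that, for some $\lambda$, is both stationary and the unique maximizer of (1) over $\{\|\beta\|_0\le s_n\}$. Thus $\mathcal P$ is complete. When $s_n=d_n$, so is the path of global maximizers of (1), which is the one Ni & Cai study.

The tuning parameter is selected by minimizing over the path
$$
\mathrm{GIC}(\beta)=n^{-1}\{-\ell_n(\beta)+a_n\|\beta\|_0\},\qquad a_n>0 .
$$
As in Ni & Cai, the likelihood is evaluated at the penalized estimator. The choices $a_n=1$ and $a_n=\frac12\log n$ give the AIC and BIC. We say that *selection is correct* if $\hat\beta_{\alpha_0}$ is on the path and is the unique minimizer of GIC there.

## 3. Notations and Regularity Conditions

Write $\|\cdot\|$ for the Euclidean or operator norm, $x^{\otimes2}=xx^T$, and $\beta_{\min}=\min_{j\in\alpha_0}|\beta_{0j}|$. Define
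$$
s^{(0)}=E(w_1),\qquad X_i=Z_i-E(w_1Z_1)/s^{(0)},\qquad \Sigma=E\int_0^\tau w_1X_1^{\otimes2}h_0\,dt .
$$
The constants in the following conditions do not depend on $n$.

(A) $\int_0^\tau h_0\,dt\le K$ and $\mathrm{pr}\{Y_1(\tau)=1\}\ge1/K$.

(B) $\|Z_1(t)\|_\infty\le K$ and $|\beta_0^TZ_1(t)|\le K$ for all $t$.

(C) The eigenvalues of $\Sigma$ lie in $[\kappa,K]$, where $\kappa>0$.

(D) $d_n\to\infty$, $\limsup k_n/d_n<1$ and $k_n^2\log^5d_n=o(n)$. The cap satisfies $s_n-k_n\to\infty$ and $s_n^2\log d_n=o(n)$.

(E) $k_n^2a_n=o(n)$ and $n\beta_{\min}^2\ge C_0\max(a_n,\log d_n)$, where $C_0$ is sufficiently large in terms of $K$, $\kappa$ and the penalty function.

(F) $P_0=0$ and $P_\lambda(t)=\lambda\int_0^t\psi(u/\lambda)\,du$ for $\lambda>0$. The function $\psi$ is nonincreasing, equals $1$ at zero, has right derivative $-\mu_0$ there, and vanishes on $[\gamma,\infty)$. It is Lipschitz with constant $\mu<\kappa$.

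For SCAD, $\mu=1/(\gamma-1)$ and $\mu_0=0$. For MCP, $\mu=\mu_0=1/\gamma$. Both satisfy (F) when $\gamma$ is large enough. The inequality $\mu<\kappa$ is a population version of the sparse convexity condition of Zhang (2010). The cap in (D) is comparable to that of Wang et al. (2013), and one may take $s_n=d_n$ when $d_n^2\log d_n=o(n)$.

The hypotheses of Theorem 3 of Ni & Cai, read with bounds uniform in $n$ as in their proofs, imply (A) to (E) with $s_n=d_n$. This is verified at the end of the Supporting Materials. We need neither bounded variation of the covariates nor a bounded parameter space. Condition (F) takes the place of their assumed oracle property.

## 4. Asymptotic Properties of the Generalized Information Criterion

Proofs are given in the Supporting Materials. Let $m(\beta)$ be the number of nonzero components of $\beta$ outside $\alpha_0$, and $r(\beta)$ the number of zero components inside $\alpha_0$. Call $\beta\ne\hat\beta_{\alpha_0}$ a *rival* if $\|\beta\|_0\le s_n$ and $\mathrm{GIC}(\beta)\le\mathrm{GIC}(\hat\beta_{\alpha_0})$. The first lemma makes no use of the penalty function.

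LEMMA 1: *Under Conditions (A) to (E), there is a constant $C_1$ such that, with probability tending to one, every rival satisfies*
$$
m(\beta)\ge1,\qquad r(\beta)\le m(\beta)/2,\qquad n\|\beta-\hat\beta_{\alpha_0}\|^2\le C_1m(\beta)\log d_n ,
$$
*and there is no rival if $a_n>C_1\log d_n$.*

Lemma 1 already gives the consistency result of Ni & Cai, under weaker rate conditions, for any penalty whose solutions include the oracle estimator. The next theorem removes $\log d_n$ from the bound on the likelihood gain. The corresponding bound in their Theorem 2 is $m(\beta)\,O_p(\log d_n)$.

THEOREM 1: *Under Conditions (A) to (F), every complete path contains $\hat\beta_{\alpha_0}$ with probability tending to one. Moreover, for a constant $C_2$,*
$$
\sup_{\beta\in\mathcal P}\big\{\ell_n(\beta)-\ell_n(\hat\beta_{\alpha_0})-C_2\,m(\beta)\big\}_+=O_p(1).
$$

By Lemma 1 and Theorem 1, all rivals in $\mathcal P$ have $m\ge1$ and satisfy, uniformly,
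$$
a_nm/2\le a_n(m-r)\le\ell_n(\beta)-\ell_n(\hat\beta_{\alpha_0})\le C_2m+O_p(1).\tag{2}
$$
If $a_n\to\infty$, the probability that such a rival exists tends to zero. This proves the sufficiency part of our main result.

THEOREM 2: *Under Conditions (A) to (F), selection over a complete path is correct with probability tending to one if and only if*
$$
a_n\to\infty .
$$
*Sufficiency holds for every path that contains $\hat\beta_{\alpha_0}$ with probability tending to one.*

For example, let $k_n$ be bounded and $\beta_{\min}$ be bounded away from zero. Then the BIC, and even $a_n=\log\log n$, is consistent whenever $\log d_n=o(n^{1/5})$. The result does not depend on which other stationary points an algorithm returns.

We next quantify the error when $a_n$ is bounded. For $b>0$, let $\pi(b)$ be the largest root in $[0,1)$ of
$$
\pi=1-\exp(-b\pi).
$$
This is the survival probability of a branching process with Poisson$(b)$ offspring. It is zero exactly when $b\le1$.

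THEOREM 3: *Assume Conditions (A) to (F), $k_n=o(d_n)$, and $\max_{j\notin\alpha_0}|\Sigma_{jj}-\omega|\to0$ for a constant $\omega$. Let $a_n\to a\in(0,\infty)$ and $b=a(1-\mu_0/\omega)$. For every complete path,*
$$
\limsup_{n\to\infty}\mathrm{pr}(\text{selection is correct})\le\pi(b).
$$
*The probability converges to $\pi(b)$ if $b\le1$, or $a>2C_2$, or $\log s_n=o(\log d_n)$. The last condition is automatic when $\log d_n/\log n\to\infty$.*

For SCAD we have $b=a$, so the limit does not depend on the correlations, the baseline hazard or the censoring. The AIC is correct with probability tending to zero, whereas $\pi(2)\approx0.80$, $\pi(3)\approx0.94$ and $\pi(5)\approx0.99$.

The final result shows that the factor $\log d_n$ returns if the shrinkage is removed, either by refitting or by excessive concavity.

PROPOSITION 1: *Assume Conditions (A) to (E). Each conclusion below holds with probability tending to one.*

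*(a) Suppose that (F) holds and $a_n\le c\log d_n$ for a sufficiently small constant $c$. Then every complete path contains an overfitted model whose unpenalized fit has smaller GIC than $\hat\beta_{\alpha_0}$.*

*(b) Suppose that $\Sigma$ is block diagonal with block $\kappa I$ outside $\alpha_0$, that the penalty is MCP with $\mu>\kappa$, and that $\limsup a_n/\log d_n<1$. Then $\mathcal P$ contains an overfitted vector with smaller GIC than $\hat\beta_{\alpha_0}$.*

By (b), the constant $\kappa$ in Condition (F) cannot be increased in Theorem 2.

## 5. Discussion

Tuning a folded concave estimator needs a much smaller charge than comparing refitted models. Under our conditions any diverging charge suffices for the first task, while the second needs at least order $\log d_n$. A user of the BIC in high dimension should therefore evaluate it at the penalized estimates. The concavity should also be kept below the information. Heavy censoring reduces $\kappa$, so it calls for a larger $\gamma$.

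Some questions remain open. We do not claim that the growth rates in (D) or the constant in (E) are optimal. Theorem 3 gives only an upper bound when $b>1$, $a\le2C_2$ and the cap is a power of $d_n$. All results are asymptotic, and we have not assessed their finite-sample accuracy.

## References

BRADIC, J., FAN, J. & JIANG, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *Ann. Statist.* **39**, 3092–3120.

CAI, T. T., LIU, W. & XIA, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B* **76**, 349–372.

CHEN, J. & CHEN, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–771.

FAN, J., GONG, W. & SUN, Q. (2021). A provable two-stage algorithm for penalized hazards regression. arXiv:2107.02730.

FAN, J. & LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

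FAN, J. & LI, R. (2002). Variable selection for Cox's proportional hazards model and frailty model. *Ann. Statist.* **30**, 74–99.

FAN, Y. & TANG, C. Y. (2013). Tuning parameter selection in high dimensional penalized likelihood. *J. R. Stat. Soc. Ser. B* **75**, 531–552.

HUANG, J., SUN, T., YING, Z., YU, Y. & ZHANG, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–1165.

LI, R., REN, J.-J., YANG, G. & YU, Y. (2018). Asymptotic behavior of Cox's partial likelihood and its application to variable selection. *Statist. Sinica* **28**, 2713–2731.

LOCKHART, R., TAYLOR, J., TIBSHIRANI, R. J. & TIBSHIRANI, R. (2014). A significance test for the lasso. *Ann. Statist.* **42**, 413–468.

LOH, P.-L. & WAINWRIGHT, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559–616.

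LUO, S., XU, J. & CHEN, Z. (2015). Extended Bayesian information criterion in the Cox model with a high-dimensional feature space. *Ann. Inst. Statist. Math.* **67**, 287–311.

NI, A. & CAI, J. (2018). Tuning parameter selection in Cox proportional hazards model with a diverging number of parameters. *Scand. J. Stat.* **45**, 557–570.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

VAN CUTSEM, M. & SARDY, S. (2025). Survival of the fittest Cox model: pivotal variable selection for time-to-event data. arXiv:2510.19374.

VAN DE GEER, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* **23**, 1779–1801.

WANG, H., LI, R. & TSAI, C.-L. (2007). Tuning parameter selectors for the smoothly clipped absolute deviation method. *Biometrika* **94**, 553–568.

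WANG, L., KIM, Y. & LI, R. (2013). Calibrating nonconvex penalized regression in ultra-high dimension. *Ann. Statist.* **41**, 2505–2536.

ZAITSEV, A. YU. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* **74**, 535–566.

ZHANG, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.

ZHANG, Y., LI, R. & TSAI, C.-L. (2010). Regularization parameter selections via generalized information criterion. *J. Amer. Statist. Assoc.* **105**, 312–323.

ZOU, H., HASTIE, T. & TIBSHIRANI, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* **35**, 2173–2192.

---

# Supporting Materials

Write $d=d_n$, $k=k_n$, $S=\alpha_0$ and $L=\log d$. The positive constants $c,C$ may change between occurrences and do not depend on $n$ or $C_0$. We abbreviate "with probability tending to one" to w.h.p. Once such an event has been established, we work on it.

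Besides the classical inequalities of Hoeffding and Bernstein, we use three published results.

*Martingale inequality* (van de Geer, 1995, Lemma 2.1). A martingale $M$ with $M(0)=0$ and jumps bounded by $B$ satisfies
$$
\mathrm{pr}\{|M(\tau)|\ge x,\ \langle M\rangle(\tau)\le v\}\le2\exp[-x^2/\{2(v+Bx)\}].
$$

*Matrix inequality* (Tropp, 2012, Theorem 1.4). Let $A_i$ be independent centered symmetric $k\times k$ matrices with $\|A_i\|\le B$ and $\|\sum EA_i^2\|\le v$. Then
$$
\mathrm{pr}\big(\|{\textstyle\sum} A_i\|\ge x\big)\le2k\exp[-x^2/\{2(v+Bx)\}].
$$

*Gaussian approximation* (Zaitsev, 1987, Theorem 1.1). Let $U$ be a sum of independent centered vectors in $\mathbb R^p$, each of norm at most $B$. Let $U'$ be centered Gaussian with the same covariance. For every Borel set $F$, with $\epsilon$-neighborhood $F^\epsilon$,
$$
\mathrm{pr}(U\in F)\le\mathrm{pr}(U'\in F^\epsilon)+C_p\exp\{-\epsilon/(C_pB)\},
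$$
and the same holds with $U$ and $U'$ interchanged. The constant $C_p$ depends only on $p$.

We begin with the likelihood. Let $dM_i=dN_i-w_ih_0\,dt$, $\bar N=\sum N_i$, $\bar M=\sum M_i$ and $S^{(0)}=n^{-1}\sum w_i$. The vectors $\xi_i=\int X_i\,dM_i$ are independent and centered, with bounded entries and covariance $\Sigma$. Put
$$
W=n^{-1/2}\sum_i\xi_i,\qquad \mathcal L(u)=\ell_n(\beta_0+u/\sqrt n),\qquad H(u)=-\nabla^2\mathcal L(u).
$$
Then $H(u)=n^{-1}\int V_u\,d\bar N$, where $V_u(t)$ is the covariance of the $X_i(t)$ under weights proportional to $w_i\exp(u^TX_i/\sqrt n)$. The normalized weights are within a factor $\exp(C\|u\|_1/\sqrt n)$ of those at $u=0$. A variance is a minimum of weighted sums of squares, so, as in Huang et al. (2013),
$$
e^{-C\|u\|_1/\sqrt n}H(0)\preceq H(u)\preceq e^{C\|u\|_1/\sqrt n}H(0).\tag{3}
$$

LEMMA 2: *Under (A) to (D), w.h.p.,*
$$
\|\nabla\mathcal L(0)-W\|_\infty\le\frac{CL}{\sqrt n},\qquad
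\max_{j,l}|H_{jl}(0)-\Sigma_{jl}|\le C\sqrt{\frac Ln},\qquad
\|H_{SS}(0)-\Sigma_{SS}\|\le C\sqrt{\frac{kL}n}.
$$

*Proof.* For a bounded function $\phi_i(t)$ of subject $i$, put $\bar\phi=\sum w_i\phi_i/\sum w_i$, with $0/0=0$, and $\phi^*=E(w_1\phi_1)/s^{(0)}$. Then
$$
s^{(0)}(\bar\phi-\phi^*)=n^{-1}\sum_iw_i(\phi_i-\phi^*)-(S^{(0)}-s^{(0)})(\bar\phi-\phi^*).
$$
Since $s^{(0)}\ge c$ and $\bar\phi-\phi^*$ is bounded, Hoeffding's inequality bounds the $L_p$ norm of $\bar\phi(t)-\phi^*(t)$ by $C\sqrt{p/n}$ for each $t$ and $p\ge1$.

Let $V^*=E(w_1X_1^{\otimes2})/s^{(0)}$, and let $\chi$ be any entry of $\bar X$ or of $V_0-V^*$. It is bounded and predictable. By Minkowski's inequality, $\int\chi^2h_0\,dt$ has $L_p$ norm at most $Cp/n$. Apply Markov's inequality with $p=3L$, the martingale inequality, and a union bound over at most $2d^2$ entries. W.h.p., for all such $\chi$,
$$
\int\chi^2h_0\,dt\le CL/n,\qquad\Big|\int\chi\,d\bar M\Big|\le CL.\tag{4}
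$$
The first claim follows because $\nabla\mathcal L(0)-W=-n^{-1/2}\int\bar X\,d\bar M$. Next,
$$
\begin{aligned}
H(0)={}&\frac1n\sum_i\Big(\int w_iX_i^{\otimes2}h_0\,dt+\int V^*dN_i-\int V^*w_ih_0\,dt\Big)\\
&-\int S^{(0)}\bar X^{\otimes2}h_0\,dt+\frac1n\int(V_0-V^*)\,d\bar M .
\end{aligned}
$$
By (4), the last two terms have entries $O(L/n)$, so their $SS$ blocks have norm $O(kL/n)$. Each of the three matrices in parentheses is positive semidefinite, with bounded entries and mean $\Sigma$. Its $SS$ block therefore has norm at most $Ck$ and second moment at most $Ck\Sigma_{SS}$. Hoeffding's inequality and the matrix inequality give the other two claims. ∎

Let $\tilde u$ equal $\Sigma_{SS}^{-1}W_S$ on $S$ and zero elsewhere, and put $y=W-\Sigma\tilde u$. Then $y_S=0$, and $y_{S^c}$ has covariance
$$
\Omega=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c},
$$
whose eigenvalues lie in $[\kappa,K]$. Each coordinate of $\tilde u$ and $y$ has bounded variance and is a sum of independent centered terms bounded by $C\sqrt{k/n}$. By Bernstein's inequality, $\|\tilde u\|_\infty+\|y\|_\infty\le C\sqrt L$ w.h.p.

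LEMMA 3: *Under (A) to (D), w.h.p. the oracle estimator exists and is unique. With $\hat u=\sqrt n(\hat\beta_{\alpha_0}-\beta_0)$ and $g=\nabla\mathcal L(\hat u)$,*
$$
\|\hat u-\tilde u\|+\|g-y\|_\infty\le CkL/\sqrt n .
$$

*Proof.* Write
$$
\nabla\mathcal L(\tilde u)-y=\{\nabla\mathcal L(0)-W\}-\{H(0)-\Sigma\}\tilde u+\rho,
$$
where $\rho$ is the Taylor remainder. Let $z$ be a unit vector supported on $S$, or any coordinate vector. By Lemma 2, the inner products of $z$ with the first two terms are at most $CkL/\sqrt n$ in absolute value.

The third derivative of $\mathcal L$ is $-n^{-3/2}$ times the $d\bar N$-integral of the weighted third central moment of the $X_i$. W.h.p. $\sum Y_i(\tau)\ge cn$, and $\|\tilde u\|_1=o(\sqrt n)$. Hence the normalized weights on the segment from $0$ to $\tilde u$ are at most $CY_i/n$. The Cauchy–Schwarz inequality and (3) give
$$
|z^T\rho|\le Cn^{-1/2}\{z^TH(0)z\}^{1/2}Q^{1/2},\qquad Q=n^{-2}\sum_{i,l}\int Y_i(\tilde u^TX_i)^4\,dN_l .
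$$

To bound $EQ$, condition on subjects $i$ and $l$. The $(i,l)$ term equals $(n^{-1/2}\sum_px^T\Sigma_{SS}^{-1}\xi_{p,S})^4$ for a vector $x$ that is now fixed, with $\|x\|^2\le Ck$. Every summand is bounded by $Ck$. Those with $p\ne i,l$ are independent and centered, with variance at most $Ck$. Therefore
$$
EQ\le C(k^2+k^3/n+k^4/n^2)\le Ck^2,
$$
and $Q\le k^2L^2$ w.h.p. We have shown that
$$
\|\nabla_S\mathcal L(\tilde u)\|+\|\nabla\mathcal L(\tilde u)-y\|_\infty\le CkL/\sqrt n=o(1).
$$

On the unit ball about $\tilde u$ in $\mathbb R^S$, every block of $H$ indexed by $S\cup\{j\}$ has eigenvalues in $[\kappa/2,2K]$, by (3) and Lemma 2. Concavity gives a unique maximizer over $\mathbb R^S$ within $CkL/\sqrt n$ of $\tilde u$. The upper eigenvalue bound then gives the claim about $g$. ∎

We now center at the oracle estimator. Put
$$
\theta=\sqrt n\hat\beta_{\alpha_0},\qquad z=\sqrt n\beta-\theta,\qquad G(z)=\ell_n(\beta)-\ell_n(\hat\beta_{\alpha_0}).
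$$
Then $\nabla G(0)=g$, $g_S=0$ and $\|g\|_\infty\le C\sqrt L$. For large $C_0$,
$$
\min_{j\in S}\theta_j^2\ge C_0\max(a_n,L)/4.\tag{5}
$$
Let $A$ be the support of $z$ outside $S$, so that $|A|=m$.

Choose $t_n$ with $t_n/s_n\to\infty$ and $t_n^2L=o(n)$, and let $\mathcal D=\{z:\|z\|_1\le t_n\sqrt L\}$. By (3) and Lemmas 2 and 3,
$$
\sup_{z\in\mathcal D,\ |J|\le t_n}\|\nabla^2_{JJ}G(z)+\Sigma_{JJ}\|=o(1).\tag{6}
$$

*Proof of Lemma 1.* Suppose $m\le s_n$ and put $s=k+m$. If $\|z\|\le\sqrt{n/s}$, then $\|z\|_1\le\sqrt n$, so (3) and Lemma 2 give $G(z)-g^Tz\le-c\|z\|^2$. Concavity along rays extends this to
$$
G(z)\le C\sqrt{mL}\,\|z\|-c\|z\|\min\big(\|z\|,\sqrt{n/s}\big)\tag{7}
$$
for all $z$ with $m\le s_n$.

A rival has $G(z)\ge a_n(m-r)$. Suppose $\|z\|>\sqrt{n/s}$. Since $smL=o(n)$, (7) gives $G(z)\le-cn/s$. This forces $m<r\le k$. But then $G(z)\le-cn/k<-a_nk$, a contradiction.

Thus $\|z\|\le\sqrt{n/s}$. By (5), $r\max(a_n,L)\le4\|z\|^2/C_0$. For large $C_0$, the term $a_nr$ is therefore absorbed in (7), leaving
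$$
a_nm+c\|z\|^2\le C\sqrt{mL}\,\|z\|.
$$
As $z\ne0$, we get $m\ge1$, $\|z\|^2\le CmL$ and $a_n\le CL$. Finally, $r\le4Cm/C_0\le m/2$. The argument also applies with $a_n=0$. ∎

Under (F), $nP_\lambda(t/\sqrt n)=P_{\sqrt n\lambda}(t)$. From here on, $\lambda$ denotes $\sqrt n$ times the original tuning parameter. Up to a constant, the objective is
$$
\Psi(z)=G(z)-\sum_jP_\lambda(|\theta_j+z_j|).
$$
Let $R_j(z)$ be the distance from $\nabla_jG(z)$ to $\partial_\lambda(\theta_j+z_j)$. Stationarity means $R(z)=0$.

LEMMA 4: *Under (A) to (F), w.h.p. the following hold.*

*(a) If $z,z'\in\mathcal D$ are supported on $J$, $|J|\le t_n$ and $R_J(z)=0$, then $\|z-z'\|\le C\|R_J(z')\|$.*

*(b) Let $\lambda$ be at most a fixed multiple of $\sqrt L$. Every $z\notin\mathcal D$ with $m\le s_n$ has $\Psi(z)<\Psi(0)$. A stationary $z\in\mathcal D$ with $\|\theta+z\|_0\le s_n$ is the unique maximizer of $\Psi$ under this size constraint.*

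*Proof.* The function $P_\lambda(|t|)+\mu t^2/2$ is convex. Together with (6), this gives
$$
\{\kappa-o(1)\}\|z-z'\|^2\le\{\nabla G(z')-\nabla G(z)\}^T(z-z')\le\mu\|z-z'\|^2+\|R_J(z')\|\,\|z-z'\|,
$$
which proves (a).

If $z\notin\mathcal D$ and $m\le s_n$, then $\|z\|\ge t_n\sqrt{L/(2s_n)}$, and (7) gives $G(z)\le-ct_n^2L/s_n$. The penalty at $z=0$ is at most $k\gamma\lambda^2=O(kL)$. Hence $\Psi(z)<\Psi(0)$.

On the vectors in $\mathcal D$ supported on any given set of at most $3s_n$ coordinates, $\Psi$ is strictly concave by (6). A stationary point thus has a strictly larger value than every other admissible point of $\mathcal D$. Since $0\in\mathcal D$ is admissible, (b) follows. ∎

We next study the scores of the noise covariates. Let $\zeta\sim N(0,\Omega)$ and $\omega_j=\Omega_{jj}$, and define
$$
p_j(x)=\mathrm{pr}(|\zeta_j|>x),\qquad\nu(x)=\sum_{j\notin S}p_j(x),
$$
$$
\mathcal N(x)=\#\{j\notin S:|g_j|>x\},\qquad D(x)^2=\sum_{j\notin S}(|g_j|-x)_+^2 .
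$$
The usual bounds on Mills' ratio give
$$
c(1+x)\le-\nu'(x)/\nu(x)\le C(1+x),\qquad x\ge0,\tag{8}
$$
and the same bounds hold for each $p_j$. If $d^{-1}\le\nu(x)\le2d^{1/2}$, then $x\asymp\sqrt L$.

By (D), we can choose $\epsilon$ with $kL/\sqrt n\ll\epsilon\ll L^{-3/2}$. This choice has three consequences, which we call the *comparison facts*:

- $\|g-y\|_\infty\le\epsilon$ w.h.p., by Lemma 3.
- For subvectors of $y_{S^c}$ and $\zeta$ of any fixed dimension, the additive error in the Gaussian approximation is uniformly smaller than every power of $1/d$.
- Shifting a level $x\le C\sqrt L$ by $O(\epsilon)$ multiplies $p_j(x)$ and $\nu(x)$ by $1+o(1/L)$.

LEMMA 5: *Under (A) to (D), for each fixed $\delta\in(0,1)$ there is a random variable $U_\delta=O_p(1)$ such that, w.h.p., for all $x\ge0$,*
$$
|\mathcal N(x)-\nu(x)|\le\delta\nu(x)+U_\delta\min\{1,\nu(x)\}.\tag{9}
$$
*Moreover, uniformly in $x\ge0$,*
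$$
(1+x)^2D(x)^2\le C\nu(x)+O_p(1).\tag{10}
$$

*Proof.* Let $\varrho_{jl}$ be the correlation of $\zeta_j$ and $\zeta_l$. The indicator of $|\zeta_j|>x$ is even, so its Hermite expansion has no linear term. Two such indicators therefore have covariance at most $\varrho_{jl}^2\{p_j(x)p_l(x)\}^{1/2}$. Since $\sum_l\varrho_{jl}^2\le C$, the number of exceedances of $x$ by the $|\zeta_j|$ has variance at most $C\nu(x)$.

Let $\mathcal N_y$ count exceedances by the $|y_j|$. Apply the comparison facts to single coordinates and to pairs. Uniformly over $\nu(x)\ge1$,
$$
E\{\mathcal N_y(x)/\nu(x)-1\}^2\le C/\nu(x)+o(1/L).
$$

Fix $M\ge2$. Apply Chebyshev's inequality at the $O(L)$ levels where $\nu$ takes the values $(d-k)(1+\delta/4)^{-i}\ge M/2$, $i\ge0$. Use monotonicity between these levels, and the comparison facts to pass from $y$ to $g$. With probability at least $1-C_\delta/M-o(1)$, we obtain $|\mathcal N-\nu|\le\delta\nu$ wherever $\nu\ge M$. On this event $\mathcal N\le2M$ wherever $\nu\le M$.

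By Markov's inequality, with probability at least $1-1/M-o(1)$, we also have $\mathcal N=0$ wherever $\nu\le1/M$. On both events (9) holds with $2M^2$ in place of $U_\delta$. Since $M$ is arbitrary, (9) follows.

Consequently $\mathcal N\le2\nu+U_{1/2}\nu^{1/2}$. By (8), $\nu(x+t)\le\nu(x)e^{-c(1+x)t}$. Hence
$$
D(x)^2=2\int_0^\infty t\,\mathcal N(x+t)\,dt\le C(1+x)^{-2}\{\nu(x)+U_{1/2}\nu(x)^{1/2}\},
$$
which implies (10). ∎

Let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the ordered values of $|g_j|$, $j\notin S$, with $g_{(i)}=0$ for $i>d-k$. For a given $\lambda$, put $f_j=(|g_j|-\lambda)_+$.

*Proof of Theorem 1.* At $\lambda=g_{(1)}\le C\sqrt L$, the point $z=0$ is stationary by (5). By Lemma 4(b) it belongs to every complete path.

Now take any point of $\mathcal P$, stationary at $\lambda$, with $G(z)>0$. All bounds below are uniform over such points. The proof of Lemma 1 with $a_n=0$ gives $m\ge1$ and $\|z\|^2\le CmL$, so $z\in\mathcal D$.

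For $j\in A$, stationarity gives $|\nabla_jG(z)|\ge\lambda-\mu|z_j|$. By (6),
$$
\lambda\sqrt m\le\|g_A\|+C\|z\|\le C\sqrt{mL}.
$$
Thus $\min_{j\in S}|\theta_j|\ge\gamma\lambda$ by (5). It follows that $R_S(0)=0$ and $R_A(0)=f_A$, and Lemma 4(a) yields
$$
\|z\|\le C\|f_A\|.\tag{11}
$$

Stationarity also gives $|\nabla_jG(z)|\le\lambda$ for every $j$. Hence, for every $B\subset S^c$ with $|B|\le t_n/2$,
$$
\|f_B\|\le\|g_B-\nabla_BG(z)\|\le C\|z\|\le C_3\|f_A\|.\tag{12}
$$
So no such set carries much more excess score than the selected set does.

Let $K_1=\lceil4C_3^2\rceil$ and $x=g_{(K_1m)}$. If $x>\lambda$, apply (12) to the $K_1m$ largest scores. This gives
$$
2\sqrt m\,(x-\lambda)_+\le\|f_A\|\le\sqrt m\,(x-\lambda)_++D(x),
$$
where the second inequality is the triangle inequality. Both inequalities also hold when $x\le\lambda$. Therefore
$$
\sqrt m\,(x-\lambda)_+\le D(x),\qquad\|f_A\|\le2D(x).\tag{13}
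$$

Since $\mathcal N(x)\le K_1m$, (9) gives $\nu(x)\le2K_1m+O_p(1)$. By concavity, (11), (13) and (10),
$$
\begin{aligned}
G(z)\le\|g_A\|\,\|z\|&\le C\{\sqrt m\,x+D(x)\}D(x)\\
&\le C\{m+(1+x)^2D(x)^2\}\le C_2m+O_p(1).
\end{aligned}
$$
This proves the theorem. ∎

For later use, (8), (10) and (13) also show, uniformly over the same points, that
$$
\nu(\lambda)\le\nu(x)\exp\{C(1+x)(x-\lambda)_+\}\le O_p(1)\,m.\tag{14}
$$

The remaining results require a description of the path as the first noise covariates enter. Let $\Pi$ be the $d\times(d-k)$ matrix obtained by stacking $\Sigma_{SS}^{-1}\Sigma_{SS^c}$ on $\Omega$. Call distinct $j,l\notin S$ *$\eta$-adjacent* if some row of $\Pi$ has entries exceeding $\eta$ in absolute value in both columns $j$ and $l$.

Since $\|\Pi\|\le C$, each row and column has at most $C\eta^{-2}$ such entries. Each index therefore has at most $C\eta^{-4}$ neighbors. For $\eta<\kappa$, distinct nonadjacent indices satisfy $|\Omega_{jl}|\le\eta$. Put $\Gamma_i=\nu(g_{(i)})$.

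LEMMA 6: *Assume (A) to (D).*

*(a) The sequence $(\Gamma_i)$ converges in finite-dimensional distributions to the arrival times of a unit-rate Poisson process.*

*(b) For a sufficiently small constant $c_1>0$, let $x_*=\nu^{-1}(d^{c_1})$ and $B_*=\{j\notin S:|g_j|>x_*\}$. W.h.p., $|B_*|\le2d^{c_1}$ and no two elements of $B_*$ are $d^{-c_1}$-adjacent.*

*Proof.* If $|\zeta_j|$ and $|\zeta_l|$ both exceed $x$, then so does one of $|\zeta_j\pm\zeta_l|/2$. Suppose $\omega_l\le\omega_j$. The variances of $(\zeta_j\pm\zeta_l)/2$ sum to $(\omega_j+\omega_l)/2$ and are each at least $\kappa/2$. Each is thus at most $\omega_j-\kappa/2$. Comparing Gaussian tails, there is $c_2\in(0,1)$ such that
$$
\mathrm{pr}(|\zeta_j\pm\zeta_l|/2>x)\le d^{-c_2}p_j(x)\quad\text{whenever }\nu(x)\le2d^{1/2}.\tag{15}
$$
Take $c_1=c_2/10$. By the comparison facts, the probability of an adjacent pair in $B_*$ is at most $Cd^{4c_1-c_2+c_1}+o(1)=o(1)$. The size bound follows from (9). This proves (b).

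For (a), fix $i$ and positive numbers $v_1,\dots,v_i$, and put $x_l=\nu^{-1}(v_l)$. By the method of factorial moments and the comparison facts, it suffices to show that
$$
\sum_{j_1,\dots,j_i\text{ distinct}}\mathrm{pr}(|\zeta_{j_l}|>x_l,\ 1\le l\le i)\to v_1\cdots v_i ,
$$
also when the levels are shifted by $O(\epsilon)$. The argument below is unaffected by such shifts.

Use adjacency with $\eta=L^{-3}$. Consider a fixed number of jointly Gaussian centered variables with variances in $[c,C]$ and covariances $O(\eta)$. On the ball of radius $L$, their joint density is $1+o(1)$ times the product of the marginal densities. Outside it, both laws have mass smaller than every power of $1/d$.

A tuple without adjacent pairs therefore has probability $\{1+o(1)\}\prod_lp_{j_l}(x_l)$. Since $\max_jp_j(x_l)\le d^{-c}$ and degrees are at most $CL^{12}$, these tuples contribute $v_1\cdots v_i+o(1)$.

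For any other tuple, choose an index of largest variance from each connected component. In one component with several elements, replace the chosen $\zeta_j$ by $(\zeta_j\pm\zeta_l)/2$, where $l$ is a neighbor of $j$ in that component. By the same factorization and (15), the tuple has probability at most $Cd^{-c_2}\prod_jp_j(\min_lx_l)$, the product being over the chosen indices. Each set of chosen indices arises from at most a fixed power of $L$ tuples. The total contribution is $o(1)$. ∎

Fix a sequence $v_n\to\infty$ with $\log v_n=o(L)$ and $v_n=o(t_n)$. Define
$$
\Lambda=\{\lambda\le g_{(1)}:\nu(\lambda)\le v_n\},\qquad
h(\lambda)=\lambda\sum_{j\notin S}\frac{f_j}{\omega_j-\mu_0},\qquad
\mathcal M(v)=\#\{i\le d-k:\Gamma_i<v\}.
$$

LEMMA 7: *Assume (A) to (F), fix $\delta\in(0,1)$, and write $v=\nu(\lambda)$.*

*(a) Uniformly over $\lambda\in\Lambda$ and all $z\in\mathcal D$ that are stationary at $\lambda$ and have $m\le s_n$,*
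$$
G(z)=h(\lambda)+o_p(1)(m+v),\qquad r=o_p(1)\,v,\qquad m\ge\mathcal M\{(1-\delta)v\}-o_p(1)\,v .
$$

*(b) Fix $i\ge1$ and choose $\lambda$ so that $v=(1-\delta)\Gamma_{i+1}$. W.h.p., if $v>\Gamma_i$, every complete path contains a point whose support consists of $S$ and the indices of the $i$ largest scores. At this point $G(z)=h(\lambda)+o_p(1)$.*

*Proof.* Let $B=\{j\notin S:f_j>0\}$ and $\eta=d^{-c_1}$. On $\Lambda$ we have $1/v\le1/\Gamma_1=O_p(1)$. By (8), (9) and (10), w.h.p. and uniformly on $\Lambda$,
$$
\lambda\asymp\sqrt L,\quad\lambda-x_*\ge c\sqrt L,\quad\|f\|_\infty=o_p(\sqrt L),\quad|B|=O_p(v),\quad L\|f\|^2=O_p(v).
$$
In particular $B\subset B_*$. Define an approximate solution $z'$ by
$$
z'_j=\frac{\operatorname{sgn}(g_j)f_j}{\omega_j-\mu_0}\quad(j\notin S),\qquad z'_S=-\Sigma_{SS}^{-1}\Sigma_{SS^c}z'_{S^c}.
$$
Then $\|z'\|\le C\|f\|$ and, w.h.p., $z'\in\mathcal D$. Also $(\Sigma z')_S=0$ and $(\Sigma z')_{S^c}=\Omega z'_{S^c}$.

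By Lemma 6(b), each row of $\Pi$ has at most one entry larger than $\eta$ in absolute value among the columns in $B$. Hence
$$
\|\Pi z'_{S^c}\|_\infty\le C\|f\|_\infty+C\eta\|f\|_1=o_p(\sqrt L).
$$
We compare $g_j-(\Sigma z')_j$ with $\partial_\lambda(\theta_j+z'_j)$ in four cases.

- For $j\in S$, both are zero, since $|\theta_j+z'_j|\ge\gamma\lambda$ by (5).
- For $j\in B$, the first is $\operatorname{sgn}(g_j)(\lambda-\mu_0|z'_j|)+O(\eta\|f\|_1)$, while $P'_\lambda(|z'_j|)=\lambda-\mu_0|z'_j|+o_p(1)|z'_j|$.
- For $j\in B_*\setminus B$, the first is $g_j+O(\eta\|f\|_1)$, and $|g_j|\le\lambda$.
- For $j\notin S\cup B_*$, the first has absolute value at most $\lambda-c\sqrt L$.

Now $\eta|B_*|^{1/2}\|f\|_1=o_p(1)\|f\|$. Together with (6), these cases give $\|R_J(z')\|=o_p(1)\|f\|$ for $J=S\cup A\cup B$. Lemma 4(a) yields
$$
\|z-z'\|=o_p(1)\|f\|.\tag{16}
$$

We have $G(z)=g^Tz+O(\|f\|^2)$ and $g^Tz'=h(\lambda)+O(\|f\|^2)$. Furthermore,
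$$
|g^T(z-z')|\le C\{L(m+|B|)\}^{1/2}\|z-z'\|=o_p(1)(m+v).
$$
This proves the first claim in (a). The second follows from $r\le C\|z\|^2/L$. For the third, (8) shows that every index with $\nu(|g_j|)<(1-\delta)v$ has $|z'_j|\ge c\delta/\sqrt L$. By (16), at most $o_p(1)v$ of these indices have $z_j=0$.

For (b), maximize $\Psi$ over vectors supported on $S\cup B$, where now $|B|=i$. By Lemma 4(b), a maximizer $z$ exists and lies in $\mathcal D$. It has $R_{S\cup B}(z)=0$, so (16) applies and gives $\|z-z'\|=o_p(L^{-1/2})$. Since $\log(v/\Gamma_i)$ has a continuous limit law, (8) and (5) show that w.h.p. $\theta+z$ has support exactly $S\cup B$.

For $j\notin S\cup B$, (8) and (6) give, uniformly,
$$
|g_j|\le\lambda-c\delta/\sqrt L,\qquad\nabla_jG(z)=g_j-(\Sigma z')_j+o_p(L^{-1/2}).
$$
The last two cases above now show that $|\nabla_jG(z)|<\lambda$. Thus $z$ is stationary. As $k+i\le s_n$ eventually, Lemma 4(b) puts it on every complete path. Part (a) gives its gain. ∎

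*Proof of Theorem 2.* Sufficiency was shown in (2). For necessity, suppose that $a_n\le a$ along a subsequence. For fixed $M>1$, the event $\Gamma_2>2M\Gamma_1$ has limiting probability $1/(2M)$ by Lemma 6(a).

On this event apply Lemma 7(b) with $i=1$ and $\delta=1/2$. By (8), the resulting point has
$$
G(z)\ge c\log(v/\Gamma_1)-o_p(1)\ge c\log M-o_p(1).
$$
Choose $M$ so that $c\log M>a$. With probability bounded away from zero, this point has smaller GIC than the oracle estimator. ∎

*Proof of Theorem 3.* The matrix $\Sigma_{S^cS^c}-\Omega$ has rank at most $k$ and bounded norm, so its trace is $o(d)$. For each fixed $\delta>0$, at least half of the $\omega_j$ therefore eventually exceed $\omega-\delta/2$. All of them are at most $\omega+o(1)$.

At levels $x\asymp\sqrt L$, the indices with $\omega_j<\omega-\delta$ thus contribute a fraction $O(d^{-c\delta})$ of $\nu(x)$. Since $v_n=d^{o(1)}$, w.h.p. none of them has $|g_j|>\nu^{-1}(v_n)$. It also follows that $-\nu'(x)/\nu(x)=\{1+o(1)\}x/\omega$ at these levels. Integrating from $\lambda$ to $|g_j|$ gives, uniformly on $\Lambda$,
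$$
h(\lambda)=\{1+o_p(1)\}\frac{\omega}{\omega-\mu_0}\Phi(v),\qquad
\Phi(v)=\sum_{i:\Gamma_i<v}\log\frac v{\Gamma_i}=\int_0^v\frac{\mathcal M(t)}t\,dt.\tag{17}
$$

Observe that $\Phi(\Gamma_{i+1})=\sum_{l\le i}l\log(\Gamma_{l+1}/\Gamma_l)$. For a unit-rate Poisson process, these summands are independent standard exponential variables $\mathcal E_l$; this is Rényi's representation. Put $T_i=\mathcal E_1+\dots+\mathcal E_i$.

The event $\{T_i<bi\text{ for all }i\ge1\}$ says that a unit-rate Poisson process has at least $i$ points in $[0,bi)$ for every $i$. Take its counts in successive intervals of length $b$ as offspring numbers. The event is then survival of a branching process explored one individual at a time, so it has probability $\pi(b)$.

*Upper bound.* Apply Lemma 7(b) and (17) for $i=1,\dots,M$. Selection fails if any of these points has gain above $a_ni$. Letting $n\to\infty$ and then $\delta\downarrow0$, we obtain
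$$
\limsup\mathrm{pr}(\text{selection is correct})\le\mathrm{pr}(T_i<bi,\ 1\le i\le M).
$$
Let $M\to\infty$. This proves the upper bound and settles the case $b\le1$.

*Lower bound.* We first show that $m$ and $v$ are $O_p(1)$, uniformly over rivals in $\mathcal P$. Such rivals have $G(z)>0$, so (11) and (14) apply. In particular $\lambda<g_{(1)}$. If $a>2C_2$, the claim follows from (2) and (14).

Suppose instead that $b>1$ and $\log s_n=o(L)$. Choose $v_n$ so that also $v_n/s_n\to\infty$. By (14), w.h.p. all rivals in $\mathcal P$ have $\lambda\in\Lambda$. By (9) and (17), for each fixed small $\delta$,
$$
\Phi(v)\le(1+2\delta)v+O_p(1),\qquad\mathcal M\{(1-\delta)v\}\ge(1-2\delta)v-O_p(1).
$$
Lemma 7(a) and the inequality $G(z)\ge a_n(m-r)$ now give
$$
\{b-o_p(1)\}m\le(1+3\delta)v+O_p(1),\qquad m\ge(1-3\delta)v-O_p(1).
$$
Choosing $\delta$ with $b(1-3\delta)>1+3\delta$ proves the claim.

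In either case, Lemma 7(a) shows that w.h.p. every rival in $\mathcal P$ has $r=0$ and $m\ge\mathcal M\{(1-\delta)v\}$, because these quantities are integers. Thus $v\le\Gamma_{m+1}/(1-\delta)$ for each fixed $\delta$. Letting $\delta$ tend to zero sufficiently slowly, and using (9) and (17), we get
$$
bm\le\Phi(\Gamma_{m+1})+o_p(1).
$$
Since $m=O_p(1)$ and each $T_i$ has a continuous law, the upper limit of the probability that such a rival exists is at most
$$
\mathrm{pr}(T_i\ge bi\text{ for some }i\ge1)=1-\pi(b).
$$
The oracle estimator is on the path w.h.p. by Theorem 1, which completes the proof. ∎

*Proof of Proposition 1.* Let $j$ attain $g_{(1)}$, and let $1_j$ be the $j$th coordinate vector.

(a) Lemma 7(b), with $i=1$ and $\delta$ arbitrarily small, shows that the model $S\cup\{j\}$ is on the path w.h.p. By (6), its unpenalized fit gains at least $G(g_j1_j/K)\ge cg_{(1)}^2\ge c'L$. This exceeds $a_n$ when the constant in the statement is small enough.

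(b) Lemmas 2, 3, 5 and 6 and the bounds (5) to (7) do not use (F). Here $\Omega=\kappa I$, so $g_{(1)}^2=\{2\kappa+o_p(1)\}L$. Let $z$ maximize $G$ over vectors supported on $S\cup\{j\}$. By (7) and (6),
$$
\|z-g_j1_j/\kappa\|=o_p(\sqrt L),\qquad G(z)=\{1+o_p(1)\}L,\qquad\|\nabla G(z)\|_\infty\le\{1+o_p(1)\}g_{(1)}.
$$
Since $\gamma\kappa<1$, we can choose $\delta>0$ with $(1+\delta)\gamma\kappa<1$. Put $\lambda=(1+\delta)g_{(1)}$. W.h.p., all nonzero coordinates of $\theta+z$ exceed $\gamma\lambda$ in absolute value, and all remaining scores are below $\lambda$ in absolute value. Hence $z$ is stationary, and its gain exceeds $a_n$. ∎

*Comparison with the conditions of Ni & Cai (2018).* Their conditions on the baseline hazard, risk set, covariates and $\|\beta_0\|_1$ give (A) and (B). Their growth condition gives (D) with $s_n=d_n$.

They bound the eigenvalues of $EH(0)$, and
$$
\Sigma-EH(0)=E\int S^{(0)}\bar X^{\otimes2}h_0\,dt .
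$$
Fix $t$ and a vector $u$. The event $S^{(0)}\ge s^{(0)}/2$ contributes at most $Cn^{-1}E\{w_1(u^TX_1)^2\}$ to $E\{S^{(0)}(u^T\bar X)^2\}$, because the $w_iX_i$ are independent and centered. On the complement, use
$$
S^{(0)}(u^T\bar X)^2\le n^{-1}\sum_iw_i(u^TX_i)^2 .
$$
For each $i$, the complement implies $n^{-1}\sum_{l\ne i}w_l<s^{(0)}/2$. This event is independent of subject $i$ and has probability at most $C/n$. Thus $(1-C/n)\Sigma\preceq EH(0)\preceq\Sigma$, which gives (C).

Finally, the score has mean zero and $H_{jj}\le K^2$ everywhere. Deleting the smallest true coefficient therefore shows that $\delta_n\le K^2\beta_{\min}^2/2$. Their bound on $\|\beta_0\|_1$ gives $k\beta_{\min}=O(1)$. Hence $\log d\ll a_n\ll n\delta_n/k$ implies both parts of (E).
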